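# Well-Fitted Stable Minima Exist in Univariate ReLU Networks: Tightness of the Step-Size Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao et al. (2024) studied two-layer univariate ReLU networks that are stable for gradient descent with step size $\eta$ and fit noisy labels at least as well as the ground truth. They proved that such networks have interior mean squared error $\widetilde O(\sigma^{8/5}\eta^{-2/5}n^{-4/5})$. They left open whether any local minimum meets these hypotheses. We prove that, for equispaced inputs and every target with finite first-order total variation, exponentially many do. Our minima are twice differentiable, attract gradient descent, and have error $\Theta(\sigma^{8/5}\eta^{-2/5}n^{-4/5})$, with no logarithmic factors. This holds from constant step sizes down to the interpolation threshold $n^{-2}$, up to logarithms. The bound is therefore tight in $n$, $\sigma$ and $\eta$ for each individual target, including the zero function. We also show that on a curved target no local minimum, of any width or sharpness, beats $n^{-4/5}$.

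## 1 Introduction

When the labels are noisy, is there a good solution for gradient descent to converge to? With a fixed step size $\eta$, a smooth local minimum is linearly stable only if its Hessian has no eigenvalue above $2/\eta$ (Wu et al., 2018). For univariate ReLU networks, Qiao et al. (2024) showed that this excludes interpolation unless $\eta=O(n^{-2})$. They also showed that a stable solution has nearly minimax error if it is *optimized*, meaning that its training loss is no larger than that of the ground truth.

Flat, optimized parameters are easy to write down. Gradient descent, however, can only converge to stationary ones, and stationarity is a rigid condition. At a smooth stationary point, every linear piece is the ordinary least squares (OLS) line of its own data (Sahs et al., 2020). Neighboring lines are then fitted to independent noise. To join them cheaply, they must nearly meet inside a gap of width $O(1/n)$. This coincidence has to occur at about $n^{1/5}$ knots at once.

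It is thus unclear whether the minima described by the theory exist. If they do, their rigidity might make them more accurate than flatness alone suggests. We settle both questions.

### 1.1 Summary of Contributions

1. **Existence.** For every target of finite first-order total variation, and already at a constant step size, there are $\exp(\Omega(n^{1/5}))$ twice-differentiable, stable, optimized local minima. They attain the rate $n^{-4/5}$ on the whole domain (Theorem 4.1).
2. **Tightness for every target.** At step size $\eta$, these minima have error at least of order $\sigma^{8/5}\eta^{-2/5}n^{-4/5}$ on every fixed subinterval. The bound of Qiao et al. cannot be improved beyond logarithms by restricting to actual minima, or by assuming more about the target.
3. **A floor for all minima.** If the target has nonzero curvature on an interval, every local minimum has error $\Omega(n^{-4/5})$ there (Theorem 4.2).

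**Technical novelty.** We place knots from left to right, choosing each so that two OLS lines nearly meet at the previous one. A single attempt can get stuck at every step. We therefore keep a family of partial solutions, with one prepared for each possible value of the noise not yet examined. We prove that this family regenerates itself. Adapting its resolution to the local noise removes all logarithmic losses, which is what permits a constant step size.

**Disclaimers and limitations.** We assume equispaced inputs and Gaussian noise, as in the counter-example and experiments of Qiao et al. Attraction is local: we do not claim that a standard initialization reaches our minima. For targets with kinks, the failure probability is $O(\eta)+o(1)$, rather than $o(1)$. Constants are not optimized.

### 1.2 Related Work and Implications of Our Results

**Minima stability.** Mulayoff et al. (2021) derived a weighted total variation bound for stable interpolants. Qiao et al. (2024) extended it to noisy labels, and Liang et al. (2025a) to multivariate noisy regression. These results give necessary conditions on a stable minimum and do not produce one.

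**Lower bounds and examples.** The minimax bounds of Donoho and Johnstone (1998) and Liang et al. (2025a) concern the worst target in a class. They do not determine the error of a stable minimum for a fixed target. Flat interpolants have been constructed for inputs on a sphere (Liang et al., 2025b) and for logistic loss (Qiao and Wang, 2025). In our setting interpolants are unstable.

**Local minima as splines.** The link between free knots and intersecting OLS lines goes back to Hudson (1966). Sahs et al. (2020) establish it for networks, ask how many partitions of the data give critical points, and study that question by simulation. Liu (2020) gives criteria for an activation region to contain a differentiable minimum. Huang et al. (2026) construct many attracting minima of a population loss for one designed target. To our knowledge, no earlier work constructs stable, rate-optimal minima from noisy samples of a general target.

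**Sparsity.** Qiao et al. observe that large steps give fits with few knots. Our minima have $\Theta((n/\sigma^2\eta^2)^{1/5})$ knots even when the target is zero, so stability cannot guarantee fewer.

## 2 Notations and Problem Setup

The letters $c,C$ denote positive absolute constants that may change from line to line.

**Network and training.** We consider
$$f_\theta(x)=\sum_j w_j^{(2)}\big(w_j^{(1)}x+b_j^{(1)}\big)_++b^{(2)},\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2 .$$
Gradient descent (GD) iterates $\theta\mapsto\theta-\eta\nabla\mathcal L(\theta)$. A twice-differentiable local minimum is *stable* if $\lambda_{\max}(\nabla^2\mathcal L)\le2/\eta$. It is *attracting* if GD, started anywhere in some neighborhood of it, converges to a local minimum with the same fitted values.

**Data.** Let $x_i=-1+(i-1)\Delta$ with $\Delta=2/(n-1)$. The labels are $y_i=f_0(x_i)+\sigma\xi_i$, with $\xi_i$ independent standard Gaussians. We assume that $f_0''$ is a finite measure and set
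$$V=1+\|f_0\|_\infty+\int_{-1}^1|f_0''|,\qquad \omega(r)=\sup_{\text{intervals } \mathcal J:\ |\mathcal J|\le r}\int_{\mathcal J}|f_0''| .$$
Always $\omega\le V$. If $f_0$ is continuously differentiable, then $\omega(r)\to0$ as $r\to0$.

**Error.** For an interval $\mathcal I\subset[-1,1]$ containing $n_{\mathcal I}$ inputs, let
$$\mathrm{MSE}_{\mathcal I}(f)=\frac1{n_{\mathcal I}}\sum_{x_i\in\mathcal I}(f(x_i)-f_0(x_i))^2,$$
and write $\mathrm{MSE}=\mathrm{MSE}_{[-1,1]}$. We call $f$ *optimized over $\mathcal I$* if $\sum_{x_i\in\mathcal I}(f(x_i)-y_i)^2\le\sum_{x_i\in\mathcal I}(f_0(x_i)-y_i)^2$.

**The bound under study.** Let $\mathcal I$ be a fixed interior interval, and let $\eta\lesssim1/\max(V,\sigma)$. Theorem 4.4 of Qiao et al. (2024) applies to stable networks with bounded parameters that are optimized over $\mathcal I$ and over $[-1,1]$. It states that, with high probability,
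$$\mathrm{MSE}_{\mathcal I}(f_\theta)=\widetilde O\Big(\frac{\sigma^2K_\eta}{n}\Big),\qquad K_\eta:=\Big(\frac{n}{\sigma^2\eta^2}\Big)^{1/5}.\tag{1}$$
Our proofs do not use (1).

## 3 Nearly Continuous Least Squares Fits Are Stable Minima

We normalize the labels as $Y_i=y_i/\sigma=\mu_i+\xi_i$ and regress on the index $i$. For integers $s<t$, the *cell* $(s,t]$ is $\{s+1,\dots,t\}$. Let $L(s,t)$ and $R(s,t)$ be the values of its OLS line at $s+\frac12$ and $t+\frac12$. The *mismatch* of two adjacent cells is
$$Z(r,s,t)=L(s,t)-R(r,s).$$

Take cuts $0=t_0<t_1<\dots<t_M<t_{M+1}=n$, with at least two points in each cell. Let $P$ be the orthogonal projection onto vectors that are affine on each cell. For $1\le j\le M$, let $Z_j$ be the mismatch and $\beta_j$ the change of slope at $t_j$. Let $\beta_0$ be the first slope, and put $Z_0=0$.

**Lemma 3.1.** *Almost surely, every such partition gives a twice-differentiable local minimum $\theta$ of width $2M+1$ with $f_\theta(x_i)=\sigma(PY)_i$. Its knots in $[-1,1]$ consist of two in each gap $(x_{t_j},x_{t_j+1})$, $1\le j\le M$. Moreover,*
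$$\lambda_{\max}(\nabla^2\mathcal L(\theta))\le1+C\sigma n\sum_{j=0}^M\Big(1-\frac{t_j}n\Big)^2\big(|\beta_j|+|Z_j|\big).\tag{2}$$
*If $\lambda_{\max}(\nabla^2\mathcal L(\theta))<2/\eta$, then $\theta$ is attracting.*

The proof is in Appendix A. The difficulty lies in making the right side of (2) bounded, as a heuristic count shows. Cells of length $N\asymp n^{4/5}$ typically have $|\beta_j|\asymp N^{-3/2}$, which already uses up a constant budget. Their mismatches are typically $N^{-1/2}$, too large by a factor of $N$. Each cut has only about $N$ possible positions, so there is no polynomial slack.

## 4 Main Results

### 4.1 Stable Minima Exist and Attain the Upper Bound

**Theorem 4.1.** *Let $n\ge n_0(V,\sigma)$ and $n^{-2}\log^{30}n\le\eta\le c/V$. With probability at least*
$$1-\frac C{K_\eta}-C\eta\,\omega(1/K_\eta),$$
*there are at least $e^{cK_\eta}$ networks of a common width at most $CK_\eta$, representing distinct functions, each with the following properties.*

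*(a) $\theta$ is an attracting, twice-differentiable local minimum with $\lambda_{\max}(\nabla^2\mathcal L(\theta))\le1/\eta$, and $f_\theta$ has at least $cK_\eta$ knots.*

*(b) $\mathrm{MSE}(f_\theta)\le C(\sigma^2/n)^{4/5}\eta^{-2/5}$.*

*(c) For every interval $\mathcal I\subset[-1,1]$ of length at least $K_\eta^{-1/2}$, the function $f_\theta$ is optimized over $\mathcal I$, and*
$$\mathrm{MSE}_{\mathcal I}(f_\theta)\ge c\,(\sigma^2/n)^{4/5}\eta^{-2/5}.$$

*The same holds at every larger width. At sufficiently large width, one can also require $\|\theta\|_\infty\le C(V+\sigma)$.*

These minima satisfy all the hypotheses of (1) and match its conclusion. At constant $\eta$, part (b) gives the minimax rate without logarithms and without discarding the boundary. As $\eta$ decreases toward $n^{-2}$, the error in (c) rises to the noise level, up to logarithms. The interpolation threshold in Theorem 3.1 of Qiao et al. is thus the endpoint of a single power law.

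### 4.2 No Local Minimum Does Better on a Curved Target

**Theorem 4.2.** *Suppose that $f_0$ is $C^2$ with $|f_0''|\ge A>0$ on an interval $\mathcal I$, and let $n\ge n_0(A,\sigma,|\mathcal I|)$. With probability at least $1-\exp(-c|\mathcal I|(nA^2/\sigma^2)^{1/5})$, every local minimum of every width, differentiable or not, satisfies*
$$\mathrm{MSE}_{\mathcal I}(f_\theta)\ge c\,A^{2/5}(\sigma^2/n)^{4/5}.$$
*So does every fixed point of GD, for any convention $\mathrm{ReLU}'(0)\in[0,1]$.*

Hence, for any fixed non-affine $C^2$ target, the smallest MSE over all local minima is $\Theta(n^{-4/5})$ with probability tending to one. Minima that are stable at a constant step size attain this order.

## 5 Proof Overview

**Proof overview of Theorem 4.1.** We divide the data into about $K_\eta$ zones, on each of which $f_0$ is nearly affine (Appendix C). Each zone receives two cuts, so long and short cells alternate.

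The mismatch at the last cut of a partial solution depends on where the next cut is placed. We say that a partial solution is *aimed* at a future position if cutting there makes this mismatch moderately small. At resolution $q$, we maintain the invariant that each of about $q^6$ grid positions in the next zone has a partial solution aimed at it.

Each grid position supplies one trial with fresh noise. With constant probability, a nearby cut makes the pending mismatch very small. With probability at least $cq^{-4}$, a short cell then matches on its left and ends near any prescribed value on its right (Appendix B). At least about $q^2$ trials should therefore succeed for any one prescription.

The value we need depends on future noise, but only through two partial sums. Polynomially many guesses in $q$ cover all possibilities, so the invariant regenerates except with probability $Ce^{-cq^2}$ (Appendix D).

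The invariant regenerates at resolution $2q$, so we can raise $q$ ahead of a difficult zone. The price is polynomial in $q$, while the required resolution has a Gaussian tail. The average price per zone is therefore constant (Appendix E).

**Proof overview of Theorem 4.2.** A block of about $n^{4/5}$ points with a long knot-free stretch has bias. If the block instead has knots near both ends, stationarity forces the network to reproduce the sum of the noise between them (Appendix F).

## 6 Conclusion

For equispaced noisy data, the minima described by stability theory exist in abundance, and the bound (1) is tight for them on every target. It remains open whether GD from a standard initialization reaches such minima. Extending the construction to random designs and multivariate inputs is also open.

## Appendix A. Proof for the Network Construction (Lemma 3.1)

At the cut $t_j$, the right line minus the left line equals
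$$Z_j+\beta_j(i-t_j-\tfrac12)=(\tfrac{\beta_j}2+2Z_j)(i-t_j-\tfrac14)+(\tfrac{\beta_j}2-2Z_j)(i-t_j-\tfrac34).$$
Two right-facing ReLUs therefore switch from one line to the next. The first line is given by the output bias $\sigma L(0,t_1)$ and one ReLU with its knot at index $\frac12$. All coefficients are nondegenerate Gaussians. Since there are finitely many partitions, almost surely none of them vanishes.

In the original units, each term is $a(x-\tau)_+$, where $a$ is $\sigma/\Delta$ times its coefficient in index units. It is active on a fraction $p=1-t_j/n$ of the inputs, and there $0<x_i-\tau\le3p$. Choose
$$w^{(1)}=\sqrt{|a|/p},\qquad b^{(1)}=-w^{(1)}\tau,\qquad w^{(2)}=a/w^{(1)}.$$
At an active input, the squared norm of this neuron's gradient is
$$(w^{(2)})^2(1+x_i^2)+(w^{(1)})^2(x_i-\tau)^2\le11|a|p.$$

Let $F(\theta')$ be the vector of fitted values, and let $\mathbf J$ be its Jacobian at $\theta$. Near $\theta$ the activation pattern is constant, so $F$ is polynomial and takes values in the range of $P$. Since $F(\theta)=Py$,
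$$\mathcal L(\theta')=\mathcal L(\theta)+\tfrac1{2n}\|F(\theta')-F(\theta)\|^2 .$$
Thus $\theta$ is a smooth local minimum with Hessian $\mathbf J^\top\mathbf J/n$. Its trace is at most $1+11\sum|a|p^2$, which gives (2).

The derivatives in $w^{(1)}$ and $b^{(1)}$ span the range of $P$. If $\lambda_{\max}<2/\eta$, then $I-\eta\mathbf J\mathbf J^\top/n$ is a strict contraction on that range. Write $r=F(\theta')-F(\theta)$. A GD step moves $\theta'$ by $O(\|r\|)$ and replaces $r$ by $(I-\eta\mathbf J\mathbf J^\top/n+o(1))r$, where $o(1)$ refers to $\theta'\to\theta$. From a close enough start, $r$ decays geometrically and the steps are summable. The iterates thus stay near $\theta$ and converge. ∎

Replacing a neuron by $j$ copies, with all three parameters divided by $\sqrt j$, changes neither $f_\theta$ nor $\mathbf J\mathbf J^\top$. The same proof then applies. This gives every larger width, and it can make all neuron parameters arbitrarily small.

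## Appendix B. Hitting Probabilities for Least Squares Lines

Let $\mathcal F_t$ be the $\sigma$-field generated by $\xi_1,\dots,\xi_t$. For a cell $(s,t]$ with $\ell\ge6$ points and center $\bar\imath$,
$$L(s,t)=\sum_i\alpha_iY_i,\qquad \alpha_i=\frac1\ell-\frac{6(i-\bar\imath)}{\ell^2-1}.$$
The formula for $R$ has the opposite sign in the second term. We use four consequences.

**(O1)** If all interval sums of $Y$ in the cell are at most $\Sigma$ in absolute value, then $|L|,|R|\le10\Sigma/\ell$. This is summation by parts: the weights have size at most $4/\ell$ and variation at most $6/\ell$.

**(O2)** For $1\le d\le\ell$, the variance of $L$ given $\mathcal F_{t-d}$ lies between $d/(12\ell^2)$ and $16d/\ell^2$. For the lower bound, note that the last $\lfloor\ell/6\rfloor$ weights are at most $-1/\ell$.

**(O3)** For $2\le d\le\ell$, the covariance of $(L,R)$ given $\mathcal F_{t-d}$ has determinant
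$$\frac{12d^2(d^2-1)}{\ell^2(\ell^2-1)^2}\ge\frac{9d^4}{\ell^6}.$$
This follows because the Gram determinant of $1$ and $i$ on $d$ consecutive integers is $d^2(d^2-1)/12$.

**(O4)** The unconditional covariance of $(L,R)$ has eigenvalues $2/\ell$ and $6\ell/(\ell^2-1)$.

We also use the standard first-hit inequality. If $E_j\in\mathcal F_j$ and $\sum_{j>i}\mathbb P(E_j\mid\mathcal F_i)\le C$ almost surely for all $i$, then
$$\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac1{1+C}\sum_j\mathbb P(E_j).\tag{3}$$
To see this, decompose the expected number of events according to the first one that occurs.

**Lemma B.1 (Ending a long cell).** *Let $\ell=t-r\ge6$, and let $h\le\ell$ be a positive even integer with $|\mu_i|\le h^{-1/2}$ on $(t,t+h]$. Condition on $\mathcal F_t$, and suppose that*
$$|L(r,t)|,|R(r,t)|\le h^{-1/2},\qquad|L(r,t)-v|\le3\sqrt h/\ell .$$
*With probability at least $c$, some $s\in(t,t+h]$ satisfies $|L(r,s)-v|\le1/(\ell\sqrt h)$.*

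*Proof.* Let $\psi$ be the OLS line of $(r,t]$. Its residuals are orthogonal to affine weights, so
$$L(r,s)=L(r,t)+\sum_{t<i\le s}\alpha_i(Y_i-\psi(i)),$$
where the weights are those of $(r,s]$. Here $|\psi(i)|\le3h^{-1/2}$, so the mean of $L(r,s)$ is within $C\sqrt h/\ell$ of $v$.

For $s\in(t+h/2,t+h]$, (O2) gives a standard deviation of order $\sqrt h/\ell$. Each such $s$ therefore satisfies the conclusion with probability at least $c/h$. Given $\mathcal F_s$, the probability for $s+d$ is at most $C/\sqrt{hd}$, again by (O2). These bounds sum to at most $C$, and (3) applies. ∎

**Lemma B.2 (Steering with a short cell).** *Let $q\ge1$, and let $h\ge\max(6,q^4)$ be an integer. Put $\delta=q^2h^{-3/2}$ and $\gamma=q^{-6}h^{-1/2}$. Suppose that $|u|,|v|\le h^{-1/2}$ and that $|\mu_i|\le h^{-1/2}$ on $(s,s+2h]$. With probability at least $cq^{-4}$, some $s'\in(s+h,s+2h]$ satisfies*
$$|L(s,s')-u|\le\delta,\qquad|R(s,s')-v|\le\gamma/24 .$$

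*Proof.* The mean of $(L,R)$ is $O(h^{-1/2})$. By (O4), its density is at least $ch$ on the target rectangle. Each $s'$ thus succeeds with probability at least $ch\delta\gamma=cq^{-4}/h$.

Let $d_0=h/q^4\ge1$. Given $\mathcal F_{s'}$, (O2) bounds the probability that $s'+d$ succeeds by $C\delta h/\sqrt d=C/\sqrt{d_0d}$. For $d\ge2$, (O3) also bounds it by $C\delta\gamma h^3/d^2=Cd_0/d^2$. Use the first bound for $d\le d_0$ and the second for $d>d_0$. The sum is at most $C$, and (3) applies. ∎

**Lemma B.3.** *Let $I_1,I_2,I_3$ be consecutive index intervals, each of size between $N/4$ and $N$. With probability at least an absolute constant $p_*>0$, every interval $J$ with $I_2\subset J\subset I_1\cup I_2\cup I_3$ has $\sum_J\xi_i\ge2\sqrt N$.*

*Proof.* With probability at least $c$, $\sum_{I_2}\xi_i\ge6\sqrt N$. By Kolmogorov's inequality, the partial sums running outward through $I_1$ stay within $2\sqrt N$ with probability at least $3/4$. The same holds for $I_3$. The three events are independent. ∎

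## Appendix C. Dividing the Data into Zones

We use two absolute constants, $\kappa\le1/25$ and $c_*\le1$, which are fixed in Appendix E. Other constants may depend on $\kappa$ unless stated otherwise. Until $c_*$ is fixed, they do not depend on $c_*$. Put
$$S=c_*/\eta,\qquad K=(nS^2/\sigma^2)^{1/5},\qquad\text{so that } S=\sigma K^{5/2}n^{-1/2}.$$
The hypotheses of Theorem 4.1 allow us to assume $S\ge V$ and $\log n\le K\le n$.

Let $\nu_i=|\mu_{i+1}-2\mu_i+\mu_{i-1}|$ for $1<i<n$, and let $\nu_1=\nu_n=0$. Write $\nu(J)=\sum_J\nu_i$. Then
$$\sigma\nu_i\le\int(\Delta-|x-x_i|)_+\,|f_0''|(dx).\tag{4}$$

Call an index interval $J$ *heavy* if $|J|^{3/2}\nu(J)\ge\kappa$. As in Vitali's covering argument, scan the heavy intervals by increasing size and keep each one that is disjoint from those already kept. Let $\mathcal H$ be the resulting family. Every heavy interval meets a member of $\mathcal H$ of no greater size. Define
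$$\Lambda(z)=\min\Big\{\frac nK,\ \frac{n^{1/3}+n-z}{10},\ \min_{J\in\mathcal H}\frac{|J|+\operatorname{dist}(z,J)}{10}\Big\}.$$

Start at $z_0=0$. Let $N_k$ be the largest power of two not exceeding $\Lambda(z_k)$, and set $z_{k+1}=z_k+N_k$. Let $m$ be the last index with $z_{m+1}\le n$. The *zones* are $B_k=(z_k,z_{k+1}]$ for $0\le k\le m$. With $B_{-1}=\emptyset$ and $B_{m+1}=(z_{m+1},n]$, define for $0\le k\le m$
$$U_k=B_{k-1}\cup B_k\cup B_{k+1},\qquad b_k=\sigma n\Big(1-\frac{z_k}n\Big)^2N_k^{-3/2},\qquad\pi_k=\frac{b_k}S+\frac1K .$$
All of these objects are deterministic.

**Lemma C.1.** *For $n\ge n_0(V,\sigma)$, the following hold.*

1. *$\log^{11}n\le N_k\le n/K$, and $N_{k+1}/N_k\in\{\frac12,1,2\}$. Also $n-z_m\le3N_m$ and $N_m\le n^{1/3}$.*
2. *There is an affine function $\psi_k$ such that, on $U_k$, the difference $\mu-\psi_k$ has increments at most $\kappa N_k^{-3/2}$ and size at most $5\kappa N_k^{-1/2}$ in absolute value.*
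3. *$K-2\le m\le CK$, and*
$$\sum_k\pi_k\le C,\qquad\max_k\pi_k\le\frac CK+\frac{C\omega(1/K)}S,\qquad\pi_k\le26\pi_{k+1}\quad(k<m).$$

*Proof.* For part 1, we have $n/K=(n^2\sigma/S)^{2/5}\ge\sigma^{2/5}\log^{12}n$. By (4), heavy intervals have size at least $(\kappa\sigma/(\Delta V))^{2/3}$. These give the lower bound on $N_k$. The ratio bound holds because $\Lambda$ is $\frac1{10}$-Lipschitz. Finally, $n-z_m<N_m+N_{m+1}\le3N_m$, so $10N_m\le n^{1/3}+3N_m$.

For part 2, note that $|U_k|\le5N_k$ and that $U_k$ lies within $3N_k$ of $z_k$. If $U_k$ were heavy, we would get $\Lambda(z_k)\le8N_k/10$, a contradiction. Hence $\nu(U_k)\le\kappa N_k^{-3/2}$. Let $\psi_k$ interpolate $\mu$ at the first two points of $U_k$.

For part 3, the bound $N_k\le n/K$ gives $m\ge K-2$. For $k<m$ we have $n-z_k\le3(n-z_{k+1})$, so $b_k\le9\cdot2^{3/2}b_{k+1}$. For the remaining claims, classify the zones by the term that attains $\Lambda(z_k)$.

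- *First term.* There are at most $2K$ such zones, and each has $b_k\le CS/K$.
- *Second term.* Each such zone multiplies $n^{1/3}+n-z_k$ by at most $19/20$, so there are at most $C\log n\le CK$ of them. Each has $b_k\le C\sigma n^{-1/2}\le CS/K$.
- *Third term, attained at $J$.* For each $j\ge0$, at most $C$ such zones have $|J|+\operatorname{dist}(z_k,J)\in[2^j|J|,2^{j+1}|J|)$. Their total is therefore $\sum N_k^{-3/2}\le C|J|^{-3/2}\le C\nu(J)$. Since $|J|\le10n/K$, (4) gives $b_k\le C\omega(1/K)$.

The members of $\mathcal H$ are disjoint, so all zones of the third type together satisfy $\sigma n\sum N_k^{-3/2}\le CV\le CS$. By Hölder's inequality, their number is at most
$$\Big(\sum N_k^{-3/2}\Big)^{2/5}\Big(\sum N_k\Big)^{3/5}\le CK.\qquad∎$$

We measure the noise near zone $k$ by
$$G_k=1+N_k^{-1/2}\max_{\text{intervals }J\subset U_k}\Big|\sum_J\xi_i\Big| .$$
Lévy's maximal inequality gives $\mathbb P(G_k>x)\le Ce^{-cx^2}$, with constants independent of $\kappa$. The variables $G_k$ with $k$ in a fixed residue class modulo 3 are independent. By part 2, all interval sums of $Y-\psi_k$ in $U_k$ are at most $G_k\sqrt{N_k}$ in absolute value.

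## Appendix D. Construction of the Partition

Fix a pattern $e\in\{0,1\}^m$. For $1\le k\le m$, let $a_k=z_k+e_kN_k/4$ and $W_k=(a_k,a_k+N_k/4]$. The *window* $W_k$ lies in the first half of $B_k$.

A *$k$-chain* is a sequence of cuts $s_1<s_1'<\dots<s_k<s_k'$ with $s_j,s_j'\in W_j$ and $\ell_j:=s_j'-s_j\ge6$. We set $s_0'=0$ and interpret $Z(s_0,s_0',\cdot)$ as zero. The *cost* of the chain is $\sum_{j=1}^k\pi_jX_j$, where
$$X_j=N_j^{3/2}\big(|Z(s_{j-1},s_{j-1}',s_j)|+|Z(s_{j-1}',s_j,s_j')|\big)+(N_j/\ell_j)^4 .$$

Let $q_0$ be a sufficiently large absolute power of two. A *level* is a power of two $q\in[q_0,2\log n]$. Define the grids
$$T_k(q)=\{a_k+4N_kq^{-6}i:\ 0\le i<q^6/16\}\quad(1\le k\le m),\qquad T_{m+1}(q)=\{n\}.$$
A $(k-1)$-chain is *$q$-aimed* at $t\in T_k(q)$ if
$$|Z(s_{k-1},s_{k-1}',t)|\le q^{-3}N_k^{-1/2}.$$

Let $D_k(q)$ be the maximum, over $t\in T_k(q)$, of the least cost of a chain that is $q$-aimed at $t$. We use $\min\emptyset=\infty$. Then $D_1(q)=0$. Also $D_k(q)$ is nondecreasing in $q$, because the grids are nested and the tolerance shrinks.

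**Proposition D.1 (Regeneration).** *For $1\le k\le m$ and each level $q\le\log n$, there is an event $\mathcal B_k(q)\in\mathcal F_{z_{k+1}}$ with*
$$\mathbb P(\mathcal B_k(q)\mid\mathcal F_{z_k})\le Ce^{-cq^2}.$$
*If $\mathcal B_k(q)$ does not occur and $G_k\le q$, then*
$$D_{k+1}(2q)\le D_k(q)+2\pi_kq^{24}.$$

*Proof.* Subtract $\psi_k$ from all labels and from their means. This changes no mismatch and no cost. Write
$$N=N_k,\qquad h=N/q^6,\qquad\delta=q^{11}N^{-3/2},\qquad\gamma=q^{-3}N^{-1/2}.$$
These values agree with Lemma B.2. We have $N\ge q^{11}$, and $|\mu_i|\le h^{-1/2}$ on $U_k$.

Call $t$ *calm* if every interval sum of $Y$ in $U_k\cap[1,t]$ is at most $q\sqrt N$ in absolute value. This is an $\mathcal F_t$-event, and it implies that all earlier indices are calm. By (O1), if $t$ is calm, every cell in $U_k\cap[1,t]$ of length at least $N/4$ has
$$|L|,|R|\le40qN^{-1/2}\le h^{-1/2}.\tag{5}$$

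**Step 1: guessing the future.** Define
$$\mathbf M_t=N^{-1/2}\sum_{z_k<i\le t}Y_i\,\Big(1,\frac{i-z_k}N\Big)\in\mathbb R^2 .$$
For calm $t\in B_k\cup B_{k+1}$, summation by parts gives $|\mathbf M_t|\le7q$.

For $s\in W_k$ and $t'\in T_{k+1}(2q)$, the cell $(s,t']$ lies in $U_k$ and has length between $N/2$ and $3N$. Its OLS weights are affine in $i$, so
$$L(s,t')=\langle\varphi_{s,t'},\mathbf M_{t'}-\mathbf M_s\rangle$$
for a deterministic vector with $|\varphi_{s,t'}|\le CN^{-1/2}$.

A *guess* is a pair $(t',\zeta)$ with $t'\in T_{k+1}(2q)$, $\zeta\in q^{-4}\mathbb Z^2$ and $|\zeta|\le8q$. There are at most $Cq^{16}$ guesses. Each defines an $\mathcal F_s$-measurable target
$$v(s)=\langle\varphi_{s,t'},\zeta-\mathbf M_s\rangle .$$
If $s$ is calm, then $|v(s)|\le CqN^{-1/2}\le h^{-1/2}$.

**Step 2: the trials.** Fix a guess and a point $t\in T_k(q)$. If some chain is $q$-aimed at $t$, take the cheapest one, breaking ties lexicographically. This choice is $\mathcal F_t$-measurable. Let $r=s'_{k-1}$ be its last cut, so that $N/4\le t-r\le3N$. Perform two searches.

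1. Find the first $s\in(t,t+h]$ with $|Z(s_{k-1},r,s)|\le\delta$.
2. Find the first $s'\in(s+h,s+2h]$ with $|Z(r,s,s')|\le\delta$ and $|R(s,s')-v(s)|\le\gamma/24$.

Say that the trial *fails* if an aimed chain exists, $t+4h$ is calm, and one of the searches finds nothing. This is an $\mathcal F_{t+4h}$-event. We claim that
$$\mathbb P(\text{the trial at }t\text{ fails}\mid\mathcal F_t)\le1-cq^{-4}.\tag{6}$$

We may assume that an aimed chain exists and that $t$ is calm. If $k=1$, the first search succeeds automatically. Otherwise apply Lemma B.1 with $v=R(s_{k-1},r)$. Its hypotheses follow from (5) and from $\gamma=\sqrt h/N\le3\sqrt h/(t-r)$. Its tolerance is at most $4q^3N^{-3/2}\le\delta$. So the first search succeeds with probability at least $c$.

Now condition on the stopping time $s$ and on $\mathcal F_s$. If $s$ is not calm, the trial does not fail. If $s$ is calm, Lemma B.2 applies with $u=R(r,s)$ and $v=v(s)$. This proves (6).

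Let $\mathcal B_k(q)$ be the event that, for some guess, all $q^6/16$ trials fail. Grid points are $4h$ apart. Successive conditioning and a union bound give
$$\mathbb P(\mathcal B_k(q)\mid\mathcal F_{z_k})\le Cq^{16}(1-cq^{-4})^{q^6/16}\le Ce^{-cq^2}.$$

**Step 3: using the correct guess.** Suppose that $\mathcal B_k(q)$ does not occur, that $G_k\le q$, and that $D_k(q)<\infty$. Then every index is calm, and every grid point has an aimed chain.

Given $t'\in T_{k+1}(2q)$, choose a guess with $|\zeta-\mathbf M_{t'}|\le q^{-4}$. Some trial for this guess finds cuts $s,s'$. They extend a chain of cost at most $D_k(q)$, with
$$X_k\le2q^{11}+q^{24}\le2q^{24},\qquad|R(s,s')-L(s,t')|\le\gamma/24+Cq^{-4}N^{-1/2}.$$

It remains to replace $L(s,t')$ by $L(s',t')$. Let $\psi$ and $\tilde\psi$ be the OLS lines of $(s,s']$ and $(s',t']$. Both have endpoint values $O(qN^{-1/2})$. This follows from (5), the second search, and $\delta\le qN^{-1/2}$. In particular, $\tilde\psi$ has slope $O(qN^{-3/2})$.

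With the weights $\alpha_i$ of $(s,t']$, orthogonality of residuals on both cells gives
$$L(s,t')=\tilde\psi(s+\tfrac12)+\sum_{s<i\le s'}\alpha_i\big(\psi(i)-\tilde\psi(i)\big).$$
Since $L(s',t')=\tilde\psi(s'+\frac12)$, the two values differ by at most $ChqN^{-3/2}=Cq^{-5}N^{-1/2}$. Therefore, for $q\ge q_0$,
$$|Z(s,s',t')|\le\frac\gamma{24}+Cq^{-4}N^{-1/2}\le\frac\gamma{12}\le(2q)^{-3}N_{k+1}^{-1/2}.$$
The extended chain is $2q$-aimed at $t'$, as required. ∎

**Proposition D.2.** *Put $X_0=1$. With probability at least $1-C\max_k\pi_k$, we have $\max_kG_k\le\log n$, and there is an $m$-chain with*
$$\sum_{k=0}^m\pi_k(X_k+G_k^{24})\le C,\qquad|Z(s_m,s_m',n)|\le N_m^{-1/2}.\tag{7}$$

*Proof.* Let $H_k$ be twice the largest level $q\le\log n$ at which $\mathcal B_k(q)$ occurs. Set $H_k=q_0$ if there is none, or if $k=0$. Then $H_k$ is $\mathcal F_{z_{k+1}}$-measurable, and $\mathbb P(H_k>x\mid\mathcal F_{z_k})\le Ce^{-cx^2}$. Let $Q_k=\max(H_k,G_k)$.

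The conditional means of $H_k^{24}$ are bounded. Subtracting them leaves martingale differences of bounded variance. The variables $G_k^{24}$ have bounded means and variances, and they are independent within residue classes modulo 3. Also $\sum\pi_k\le C$ and $\sum\pi_k^2\le C\max\pi_k$. Chebyshev's inequality therefore gives
$$\sum_k\pi_kQ_k^{24}\le C$$
except with probability $C\max\pi_k$. A union bound gives $\max Q_k\le\frac12\log n$ except with probability $1/n$. Work on these two events.

For $1\le k\le m$, let $q_k$ be the smallest power of two that is at least $\max_{k\le j\le m}2^{k-j}Q_j$. Then $Q_k\le q_k\le\log n$ and $q_{k+1}\le2q_k$. The levels $q_k$ depend on future noise. This is harmless, since the inequality in Proposition D.1 holds pathwise at every level between $Q_k$ and $\log n$.

Iterating that inequality, and using monotonicity of $D_k$, we obtain
$$D_{m+1}(2q_m)\le2\sum_k\pi_kq_k^{24}\le C\sum_j\pi_jQ_j^{24}\sum_{k\le j}\Big(\frac{26}{2^{24}}\Big)^{j-k}\le C .$$
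A cheapest chain that is $2q_m$-aimed at $n$ satisfies (7). ∎

## Appendix E. Proof for Existence and Tightness (Theorem 4.1)

Take the chain from Proposition D.2 and apply Lemma 3.1. The resulting network has width $4m+1$ and has $4m$ knots in $[-1,1]$. Write $s_{m+1}=n$.

**Sharpness.** For $1\le k\le m$, the three cells adjacent to $s_k$ or $s_k'$ lie in $U_k$ and have length at least $\ell_k$. Apply (O1) to $Y-\psi_k$. The slope changes at these two cuts are then at most
$$CG_k\sqrt{N_k}/\ell_k^2\le C(G_k^2+X_k)N_k^{-3/2}.$$
Every mismatch except the last appears in some $X_k$. Since $n-z_{k-1}\le3(n-z_k)$, these slope changes and mismatches contribute at most $C\sum_kb_k(G_k^2+X_k)\le CS$ to (2).

The last mismatch contributes at most
$$C\sigma n\,(N_m/n)^2N_m^{-1/2}\le C\sigma n^{-1/2}\le CS.$$
Since $f_0$ is $V$-Lipschitz, the first slope contributes at most $CV+Cb_0G_0\le CS$.

Hence $\lambda_{\max}\le CS=Cc_*/\eta$. Once $\kappa$ is fixed, we take $c_*$ small enough that this is at most $1/\eta$. Then $K\asymp K_\eta$, and (a) follows.

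**Upper bound on the error.** Let $d=PY-\mu$, so that $f_\theta(x_i)-f_0(x_i)=\sigma d_i$. Assign to zone $k$ the short cell $(s_k,s_k']$ and the long cell $(s_k',s_{k+1}]$. Zone 0 has only a long cell. The cells of zone $k$ lie in $U_k$ and have lengths $\ell$ between $N_kX_k^{-1/4}$ and $3N_k$.

By (O1) and Lemma C.1, the size and the variation of $d$ on such a cell are at most $CG_k\sqrt{N_k}/\ell$. For every subinterval $J$ of the cell, summation by parts then gives
$$\sum_Jd_i^2+\Big|\sum_J\xi_id_i\Big|\le CG_k^2X_k^{1/4}.\tag{8}$$
By (7), $\sum_k(X_k+G_k^{24})\le CK$. Summing (8) over the cells gives $\|d\|^2\le CK$, which proves (b). It also follows that the right side of (8) is at most $CK^{1/12+1/4}=CK^{1/3}$.

**Optimization and the lower bound.** On a whole cell of zone $k$, put $\rho=(I-P)\mu$. With norms and inner products restricted to the cell,
$$\|d\|^2=\|P\xi\|^2+\|\rho\|^2,\qquad\|PY-Y\|^2-\|\xi\|^2=-\|P\xi\|^2+\|\rho\|^2+2\langle\xi,\rho\rangle .$$
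An OLS slope is a convex combination of increments. Hence $\rho$ has mean zero and increments at most $2\kappa N_k^{-3/2}$. Its size and variation are at most $6\kappa N_k^{-1/2}$, so
$$\|\rho\|^2+2|\langle\xi,\rho\rangle|\le108\kappa^2+24\kappa G_k\le30\kappa G_k .$$

For $1\le k<m$, let $E_k$ be the event of Lemma B.3 for the two halves of $B_k$ and the first half of $B_{k+1}$, with $N=N_k$. On $E_k$, the long cell $J$ of zone $k$ satisfies
$$\|P\xi\|^2\ge\Big(\sum_J\xi_i\Big)^2\Big/|J|\ge1,$$
wherever its cuts were placed.

Apply Hoeffding's inequality for sub-Gaussian variables within residue classes modulo 3, and take a union bound. Except with probability $Cm^2e^{-cK^{2/5}}\le1/K$, every run $\mathcal K\subset[1,m-1]$ of at least $K^{2/5}$ consecutive indices satisfies
$$\sum_{\mathcal K}\mathbf 1_{E_k}\ge\frac{p_*}2|\mathcal K|,\qquad\sum_{\mathcal K}G_k\le C_0|\mathcal K| .$$
Neither $p_*$ nor $C_0$ depends on $\kappa$ or $c_*$. Fix $\kappa=\min\{1/25,\ p_*/(240C_0)\}$.

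Now let $|\mathcal I|\ge K_\eta^{-1/2}$. Let $\mathcal K$ be the run of those $k\in[1,m-1]$ for which all inputs indexed by $U_k$ lie in $\mathcal I$. Since $N_k\le n/K$, for large $n$ we have
$$|\mathcal K|\ge\frac{n_{\mathcal I}K}{2n}\ge c\sqrt K.$$
At most $C$ cells of other zones meet $\mathcal I$. Their contribution is controlled by (8), because $((PY)_i-Y_i)^2-\xi_i^2=d_i^2-2\xi_id_i$. Therefore
$$\sum_{x_i\in\mathcal I}\big[((PY)_i-Y_i)^2-\xi_i^2\big]\le\Big(-\frac{p_*}2+60\kappa C_0\Big)|\mathcal K|+CK^{1/3}<0 .$$
Moreover,
$$\mathrm{MSE}_{\mathcal I}(f_\theta)\ge\frac{\sigma^2p_*|\mathcal K|}{2n_{\mathcal I}}\ge\frac{c\,\sigma^2K}n .$$
This proves (c).

**Counting.** For each pattern $e$, the construction fails with probability at most $\varepsilon=C/K_\eta+C\eta\,\omega(1/K_\eta)$. By Markov's inequality, with probability at least $1-2\varepsilon$ it succeeds for at least $2^{m-1}$ patterns. Different patterns put knots in disjoint windows of some zone, so they give different functions.

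**Bounded parameters.** The output bias satisfies
$$\sigma|L(0,s_1)|\le4\|f_0\|_\infty+10\sigma G_0N_0^{-1/2}\le C(V+\sigma).$$
Splitting neurons as in Appendix A gives the last two claims of the theorem. ∎

## Appendix F. Proof for the Lower Bound on All Minima (Theorem 4.2)

Let $r_i=f_\theta(x_i)-y_i$. Stationarity in $b^{(2)}$ gives $\sum_ir_i=0$.

Consider a neuron with $w^{(1)}w^{(2)}\ne0$. Stationarity in its bias gives $\sum_i\chi_ir_i=0$. Here $\chi_i$ is 1 on the active side, 0 on the inactive side, and some value in $[0,1]$ at the knot. At a fixed point of GD this is the update equation. At a nonsmooth local minimum it holds because zero lies between the two one-sided derivatives. Replacing $\chi$ by $1-\chi$ if necessary, we may take $\chi$ to be nondecreasing.

Let $N=\lceil(n^2\sigma/A)^{2/5}\rceil$. Divide the inputs in $\mathcal I$ into blocks of $3N$ consecutive points, discarding a remainder. Call a block *good* if its thirds $I_1,I_2,I_3$ satisfy the event of Lemma B.3. By Chernoff's bound, at least a fraction $p_*/2$ of the blocks are good, with the stated probability. We show that $u_i=f_\theta(x_i)-f_0(x_i)$ satisfies $\sum u_i^2\ge c\sigma^2$ on every good block.

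*Case 1: $f_\theta$ is affine on the convex hull of the inputs in $I_1$, or of those in $I_3$.* Let $l=\lfloor N/3\rfloor$. That third contains $l$ disjoint triples $(i,i+l,i+2l)$, and each satisfies
$$|u_i-2u_{i+l}+u_{i+2l}|\ge A(l\Delta)^2 .$$
Hence $\sum u_i^2\ge A^2l^5\Delta^4/6\ge c\sigma^2$.

*Case 2: both hulls contain a knot in their interior.* Subtract the stationarity equations of two corresponding neurons. This gives $\sum_i\chi_ir_i=0$, where $\chi$ is now a convex combination of indicators of intervals $J$ with $I_2\subset J\subset I_1\cup I_2\cup I_3$. Since the block is good,
$$\sum_i\chi_iu_i=\sigma\sum_i\chi_i\xi_i\ge2\sigma\sqrt N .$$
The Cauchy–Schwarz inequality gives $\sum u_i^2\ge4\sigma^2/3$.

Summing over the good blocks yields
$$\mathrm{MSE}_{\mathcal I}(f_\theta)\ge c\sigma^2/N\ge c\,A^{2/5}(\sigma^2/n)^{4/5}.\qquad∎$$
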